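# Tight Robust Adaptive Backup Barriers in Polynomial Time for Analytic Systems with Few Uncertainty Channels and Ellipsoidal Parameter Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backup control barrier functions certify safety from one predicted trajectory. Under parametric uncertainty, the usual bounds on the prediction error are either conservative or exponentially expensive in the number of parameters. We identify when this trade-off can be avoided. Suppose that the backup dynamics and constraints are analytic, that constant unknown parameters enter affinely through $r$ scalar channels, and that an estimator confines them to an ellipsoid. We compute the worst-case safety margin to accuracy $\varepsilon$ in time $C(r,\Lambda)\,\varepsilon^{-O(r\Lambda)}$ times a polynomial in the input size, where $\Lambda$ is a normalized backup horizon. For fixed $r$ and $\Lambda$, this is polynomial in the number of states, the number of parameters, and $1/\varepsilon$. Under the exponential time hypothesis, the order of the exponent is optimal, and element-wise parameter bounds raise the optimal dependence on accuracy to $\exp(\Theta(r\Lambda\log^2(1/\varepsilon)))$. Given a robust backup controller and a bounded safe set, the margin yields an always feasible safety filter under input constraints. The results concern complexity, and we make no claim of real-time performance.

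**Index Terms:** Control barrier functions, adaptive control, reachability, computational complexity.

## I. Introduction

A control barrier function (CBF) turns a state constraint into a constraint on the input [2], but valid CBFs are hard to find under actuator limits. Backup CBFs avoid this search [3]. They accept a state if a fixed backup controller takes it safely to a known invariant set. The test costs one simulation, so it scales to large systems.

With unknown parameters, one simulation is no longer enough. Daş, van Wijk, Molnar, Ames, and Burdick [1] simulate an estimated model and subtract a Grönwall bound driven by element-wise bounds on the estimation error. Related tightenings appear in [4], [5]. Such bounds are cheap, but they can reject states that are safe for every parameter compatible with the data. The quadratic program (QP) of [1] can also become infeasible. That paper leaves two questions open: tighter flow bounds, and feasibility under input constraints.

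Methods whose error can be made arbitrarily small pay in running time. Parameters can be appended to the state in Hamilton–Jacobi reachability [6] or sampled [7], but grids and sample guarantees are exponential in their number. For discrete-time Gaussian process models with a squared exponential kernel on $\mathbb R^d$, the bound of [8] is $\exp(O(\log^{d+1}(1/\varepsilon)))$ samples, which serve all initial states and inputs. Complete search in Hilbert space [9] has bounds that are independent of dimension but superpolynomial in $1/\varepsilon$. Analyticity is known to make univariate maximization tractable [10], whereas here the number of variables is unbounded.

In this letter, we determine the cost of removing the conservatism. We consider analytic backup dynamics in which $N$ constant parameters act through $r$ channels over a normalized horizon $\Lambda$. The lower bounds below assume the exponential time hypothesis (ETH).

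| Parameter bound | Optimal dependence on $\varepsilon$, with polynomial dependence on input size |
|---|---|
| Ellipsoid | $\varepsilon^{-\Theta(r\Lambda)}$ (Theorems 1 and 3) |
| Box | $\exp(\Theta(r\Lambda\log^2(1/\varepsilon)))$ (Proposition 1 and Theorem 3) |

The main result is the polynomial upper bound. It requires no excitation, no contraction, and no smallness of the uncertainty. To our knowledge, it is the first fully polynomial approximation scheme for this problem. Theorem 2 turns the computed margin into an always feasible QP.

The difficulty comes from continuous time. Describing the channel signals takes $J\sim\log(1/\varepsilon)$ coefficients, so a grid has $\exp(\Theta(J^2))$ points, and uniform-degree algebraic methods cost $J^{O(J)}$. We show that the $j$th coefficient needs only degree $O(J/j)$, and that ellipsoidal parameters can be replaced by $O(J)$ variables of bounded degree. The product of the degrees is then $2^{O(J)}$.

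The ingredients we borrow are the representer principle [11], anisotropic Taylor truncation [12], dominating terms in polynomial minimization [13], and Hermite's root count [14]. The lower bound for boxes is related to hardness results for zonotopes [15]. The filter follows the idea of blending and shielding with a backup controller [16], [17].

## II. Preliminaries

Throughout, $\|\cdot\|$ denotes the maximum norm, its induced matrix norm, or its supremum over time. The Euclidean norm is $\|\cdot\|_2$. As in [1], consider

$$
\dot x=f(x)+g(x)u+\phi(x,u)\theta^\star,\qquad x\in\mathbb R^n,\quad u\in\mathcal U. \tag{1}
$$

The functions $f,g,\phi$ are continuously differentiable, $\phi$ is affine in $u$, and $\mathcal U$ is a bounded convex polytope. The unknown constant $\theta^\star$ lies in a known compact convex set $\Theta\subset\mathbb R^N$. It may affect both the drift and the actuation matrix.

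Let $\mathcal C_{\rm S}=\{h\ge0\}$ be the safe set, $\mathcal C_{\rm B}=\{h_{\rm b}\ge0\}\subseteq\mathcal C_{\rm S}$ the backup set, and $k_{\rm b}:\mathbb R^n\to\mathcal U$ a continuously differentiable backup controller.

**Assumption 1.** For every parameter in $\Theta$, the set $\mathcal C_{\rm B}$ is forward invariant under $k_{\rm b}$.

Write the backup dynamics as

$$
\dot x=f_{\rm b}(x,\theta)\triangleq f_0(x)+B(x)\Psi(x)\theta,\qquad B(x)\in\mathbb R^{n\times r},\quad \Psi(x)\in\mathbb R^{r\times N}, \tag{2}
$$

where $f_0=f+gk_{\rm b}$ and $B(x)\Psi(x)=\phi(x,k_{\rm b}(x))$. We call $r$ the number of *channels*. One can always take $r=n$. In the planar quadrotor of [1], the uncertainty affects three accelerations, so $r=3$ however many force and moment coefficients are unknown.

Let $\varphi_\theta(\tau,x)$ be the flow of (2). For a horizon $T$, the *backup margin* is

$$
H(x,\theta)\triangleq\min\Big\{\min_{\tau\in[0,T]}h(\varphi_\theta(\tau,x)),\ h_{\rm b}(\varphi_\theta(T,x))\Big\}. \tag{3}
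$$

The implicit safe set $\mathcal C_{\rm I}(\theta)=\{x:H(x,\theta)\ge0\}$ lies in $\mathcal C_{\rm S}$. By Assumption 1, it is forward invariant for (2).

## III. Problem Formulation

**Definition 1.** A *certificate* is a compact set $\mathcal P\subseteq\Theta$, supplied by an estimator, that contains $\theta^\star$. Its *robust margin* is

$$
H(x,\mathcal P)\triangleq\min_{\theta\in\mathcal P}H(x,\theta).
$$

The certificate is *ellipsoidal* if $\mathcal P=\{\hat\theta+E\eta:\|\eta\|_2\le1\}$, where $E$ may be singular.

The element-wise estimators of [1] give boxes.

**Example 1 (Exact certificate).** Let $\mathcal P(t)$ consist of the parameters in $\Theta$ that reproduce the measured trajectory up to time $t$. It is the intersection of $\Theta$ with the solution space of the least-squares normal equations. Hence it is an ellipsoid if $\Theta$ is an ellipsoid, and a polytope if $\Theta$ is a box.

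Any element of $\mathcal P(t)$ could be the true parameter. Therefore every set that is computed from the data and guaranteed to lie in $\mathcal C_{\rm I}(\theta^\star)$ is contained in $\{x:H(x,\mathcal P(t))\ge0\}$. No estimator or flow bound can certify more for the given backup controller.

Let $\mathcal X_0$ be the set of states at which the margin is needed. For a box $\mathcal D\subset\mathbb R^n$, let $\mathcal D_R$ be its open $R$-neighborhood in $\mathbb C^n$.

**Assumption 2.** A known box $\mathcal D$ contains $\varphi_\theta(\tau,x)$ for all $x\in\mathcal X_0$, $\theta\in\Theta$, and $\tau\in[0,T]$. The functions $f_0,B,\Psi,h,h_{\rm b}$ extend holomorphically to $\mathcal D_R$, where

$$
\|\Psi(z)\theta\|\le1,\qquad \|f_0(z)+B(z)w\|\le M,\qquad |h(z)|,|h_{\rm b}(z)|\le1
$$

for all $\theta\in\Theta$ and all $w\in\mathbb C^r$ with $\|w\|\le2$. The constants $R$ and $M$ are known.

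The unit bounds are normalizations, obtained by scaling $h$ and $h_{\rm b}$ and moving a factor from $\Psi$ to $B$. The *normalized horizon* is $\Lambda\triangleq\lceil MT/R\rceil$.

We count bit operations. The state, $\mathcal D$, and the certificate are rational, and an ellipsoid is specified by $\hat\theta$ and $EE^\top$. Let $S\ge n+N$ be the total size of these data and the model description. We assume that the functions in Assumption 2 can be evaluated at rational complex points in time bounded by a fixed polynomial in $S$, the length of the argument, and the number of requested bits.

**Problem 1.** Given $x\in\mathcal X_0$, a certificate $\mathcal P$, and $\varepsilon\in(0,1/2)$, compute a number $\underline H$ such that

$$
H(x,\mathcal P)-\varepsilon\le\underline H\le H(x,\mathcal P). \tag{4}
$$

## IV. Main Results

The construction has four parts. We first describe the channel signals by a few coefficients of decaying influence. We next give a test for approximate zeros that exploits this decay. We then eliminate the parameters, which solves Problem 1. Finally, we use the margin in a safety filter.

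In this section, time and state are rescaled so that $T=R=1$ and $M\le\Lambda$. We fix $x\in\mathcal X_0$ and write $\varphi_\theta(\tau)$. The letter $C$ denotes computable constants that depend only on $r$ and $\Lambda$. Set

$$
b=\frac1{12\Lambda},\qquad G=\Lambda8^\Lambda,\qquad\beta=\frac1{8G}.
$$

By Cauchy's estimate, $h$, $h_{\rm b}$, and $\Psi(\cdot)\theta$ are $2$-Lipschitz on the convex set $\mathcal D_{1/2}$. The fields $f_{\rm b}(\cdot,\theta)$ and $f_0+Bw$, for $\|w\|\le2$, are $2\Lambda$-Lipschitz there, and $\|B\|\le\Lambda$. Let $\mathsf T_j$ be the $j$th Chebyshev polynomial, shifted to $[0,1]$.

**Lemma 1.** *For $\theta,\theta'\in\Theta$, we have $\Psi(\varphi_\theta(\tau))\theta'=\sum_{j\ge0}c_j\mathsf T_j(\tau)$ with $\|c_j\|\le2e^{-6bj}$. The terms with $j\ge J$ sum to at most $8\Lambda e^{-6bJ}$ in norm.*

*Proof.* The field is bounded by $\Lambda$ on the unit polydisc about each $\varphi_\theta(\tau_0)$. Picard iteration therefore extends $\varphi_\theta$ to the complex disc $|\tau-\tau_0|<1/(2\Lambda)=6b$, with values in $\mathcal D_{1/2}$. These extensions agree on overlaps. Their domains cover the ellipse

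$$
\{\tfrac12+\tfrac12\cos(\vartheta+\mathrm is):\vartheta\in\mathbb R,\ |s|\le6b\},
$$

whose points are within $(e^{6b}-1)/2<6b$ of $[0,1]$. A holomorphic function bounded by $1$ on this ellipse has Chebyshev coefficients at most $2e^{-6bj}$ [18, Thm. 8.1]. Summing and using $1-e^{-6b}\ge3b$ gives the tail bound. ∎

For a continuous signal $w:[0,1]\to\mathbb C^r$, let $z_w$ solve

$$
\dot z=f_0(z)+B(z)w(\tau),\qquad z(0)=x. \tag{5}
$$

The signal $w_\theta\triangleq\Psi(\varphi_\theta)\theta$ gives $z_{w_\theta}=\varphi_\theta$.

**Lemma 2.** *Let $\|w\|,\|w'\|\le2$ and $\theta\in\Theta$. As long as the solutions remain in $\mathcal D_{1/2}$,*

$$
\|z_w-z_{w'}\|\le G\|w-w'\|,\qquad \|z_w-\varphi_\theta\|\le G\|\Psi(z_w)\theta-w\|. \tag{6}
$$

*Proof.* Both bounds follow from Grönwall's inequality and $\Lambda e^{2\Lambda}\le G$. For the second, write (5) as $\dot z=f_{\rm b}(z,\theta)+B(z)(w-\Psi(z)\theta)$. ∎

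We now cover the signals by finitely many cells. Let $s_j=b\beta e^{-4b(j+1)}$, so that

$$
\sum_{j\ge0}s_je^{3b(j+1)}\le\beta. \tag{7}
$$

A *center* is a signal $w^0=\sum_jc_j^0\mathsf T_j$ with $c^0_j\in s_j\mathbb Z^r$ and $\|c^0_j\|\le2e^{-6bj}$. These conditions force $c_j^0=0$ for $j\ge J_0(\Lambda)$, so there are at most $C$ centers. Rounding the coefficients of $w_\theta$ toward zero gives a center within $\beta$ of $w_\theta$. This center has norm at most $9/8$. By (6) and continuation, its trajectory stays within $1/8$ of $\mathcal D$.

We screen each center by an Euler simulation with $C$ steps, stopped if it moves farther than $3/16$ from $\mathcal D$. Together with sampling of $w^0$, this lets us retain all the centers just described, and retain only centers with $\|w^0\|\le3/2$ whose trajectories stay within $1/4$ of $\mathcal D$.

For a retained center and $J\ge J_0$, define

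$$
w_\xi=w^0+\sum_{j<J}s_j\xi_j\mathsf T_j,\qquad \xi_j\in\mathbb C^r,\quad\|\xi_j\|<e^{3b(j+1)}. \tag{8}
$$

By (6) and (7), $z_\xi\triangleq z_{w_\xi}$ exists on $[0,1]$, stays within $3/8$ of $\mathcal D$, and is holomorphic in $\xi$. Since $|\mathsf T_j'|\le2j^2$, the signal $w_\xi$ is $C$-Lipschitz in time. For every $\theta\in\Theta$, the first $J$ terms of $w_\theta$ equal $w_\xi$ for some retained center and some $\xi\in[-1,1]^{rJ}$.

The radii in (8) grow with $j$. The next lemma, proved in the Appendix, converts this growth into a saving in time.

**Lemma 3.** *Let $b_1,\dots,b_D>0$ be rational, and let $\sigma<1$ be a power of $1/2$. Suppose $F=(F_1,\dots,F_q)$ is holomorphic on $\Pi=\{\zeta\in\mathbb C^D:|\zeta_i|<e^{3b_i}\}$, is real at real points, and satisfies $\|F\|\le A$ with $A\ge1$. Put $V=16q+D$ and $Z=\prod_i(1-e^{-b_i})^{-1}$. Choose an integer $\ell\ge\max\{\ln(AZ/\sigma),\ln V\}$, and set*

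$$
d_i=\lceil2\ell/b_i\rceil+1,\qquad W=\prod_i2d_i .
$$

*There is a deterministic test with the following properties.*

1. *It accepts if $\|F(\zeta)\|\le\sigma$ for some $\zeta\in[-1,1]^D$.*
2. *If it accepts, then $\|F(\zeta)\|\le2\sqrt V\sigma$ for some real $\zeta\in\Pi$.*
3. *It uses at most $W$ values of $F$ on the unit torus, to accuracy $\sigma e^{-\ell}/(2W)$. Its remaining work is polynomial in $q$, $\ell$, $W$, and the bit length of the $b_i$.*

We next eliminate the parameters of an ellipsoidal certificate. Let $k$ be the least integer with $2^{-k}\le\varepsilon$ and $k\ge k_0$, where $k_0(r,\Lambda)$ is large enough for the estimates below. Set

$$
\delta=2^{-2k},\qquad\sigma=2^{-3k},\qquad\mu=2^{-4k},\qquad J=8\Lambda k.
$$

The tail in Lemma 1 is then at most $8\Lambda\mu$. Let $\mathcal T=\delta\mathbb Z\cap[0,1]$, and let $\tau_1,\dots,\tau_J$ be the zeros of $\mathsf T_J$. Stack the matrices $\Psi(z_\xi(\tau_l))E$ into a matrix $Y_\xi$ with $rJ$ rows, and define

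$$
\eta(\xi,\lambda)=\mu^{-1}Y_\xi^\top\lambda,\qquad\lambda\in\mathbb C^{rJ}.
$$

A *trial* consists of a retained center, levels $\nu\in\sigma\mathbb Z\cap[0,1]$ and $\gamma\in\sigma\mathbb Z\cap[-1,1]$, and a constraint $(\tilde h,\tau)$. The constraint is either $(h,\tau)$ with $\tau\in\mathcal T$, or $(h_{\rm b},1)$. The residual $F(\xi,\lambda)$ of the trial has the components

$$
\begin{aligned}
&\Psi(z_\xi(t))(\hat\theta+E\eta)-w_\xi(t),\qquad t\in\mathcal T,\\
&\eta^\top\eta-\nu,\\
&\tilde h(z_\xi(\tau))-\gamma .
\end{aligned} \tag{9}
$$

The first line asks that one constant parameter generate the whole signal. The second places that parameter in the ellipsoid.

**Algorithm.** Apply Lemma 3 to every trial, with weight $b(j+1)$ for the entries of $\xi_j$ and weight $k$ for the entries of $\lambda$. Let $\gamma^*$ be the least level $\gamma$ among accepted trials, and return $\underline H=\gamma^*-2^{-k-1}$.

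**Theorem 1.** *Under Assumption 2, this deterministic algorithm solves Problem 1 for every ellipsoidal certificate in time*

$$
C(r,\Lambda)\,\operatorname{poly}(S)\,\varepsilon^{-O(r\Lambda)}.
$$

*The constant in the exponent is absolute, and the polynomial does not depend on $r$ or $\Lambda$.*

*Proof.* We bound the running time and then compare $\gamma^*$ with the margin in both directions.

*Running time.* For a real unit vector $\eta$, both points $\hat\theta\pm E\eta$ lie in $\Theta$. Hence

$$
\|\Psi(z)E\eta\|\le\|\eta\|_2\qquad(z\in\mathcal D_1,\ \eta\text{ real}). \tag{10}
$$

The real and imaginary parts of each row of $\Psi(z)E$ therefore have Euclidean norm at most $1$. Consequently, the entries of the holomorphic kernel

$$
\mathcal K(z,z')=\Psi(z)EE^\top\Psi(z')^\top
$$

are bounded by $2$. The residual (9) involves $\Psi$ and $E$ only through $\Psi\hat\theta$ and $\mathcal K$, and it is at most quadratic in $\lambda$. It is thus holomorphic on $\Pi$ and bounded by $CJ^2\mu^{-2}e^{6k}\le e^{12k}$.

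We have $D=2rJ$ and $V\le C/\delta$. Moreover,

$$
Z\le(1-e^{-k})^{-rJ}\prod_{j\ge1}(1-e^{-bj})^{-r}\le C,
$$

so we may take $\ell=16k$. The degree $d_i$ is then at most $50J/(j+1)$ for an entry of $\xi_j$, and equals $33$ for an entry of $\lambda$. Since $J^J/J!\le e^J$,

$$
W\le\Big(\frac{(100J)^J}{J!}\Big)^{r}66^{rJ}\le(6600e)^{rJ}=2^{O(r\Lambda k)}. \tag{11}
$$

On the unit torus, $F$ is $2^{O(k)}$-Lipschitz in the values of $z_\xi$. Euler's method for (5) has error at most $C$ times the step size. Thus $2^{O(r\Lambda k)}$ steps, each costing $\operatorname{poly}(S,r\Lambda k)$ bit operations, evaluate $F$ to the required accuracy. There are at most $C2^{O(k)}$ trials, which gives the stated running time.

*The worst case is accepted.* Let $\theta^\circ=\hat\theta+E\eta^\circ$, with $\|\eta^\circ\|_2\le1$, attain $H(x,\mathcal P)$. The function $h\circ\varphi_{\theta^\circ}$ is $2\Lambda$-Lipschitz, so some constraint satisfies

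$$
\tilde h(\varphi_{\theta^\circ}(\tau))\le H(x,\mathcal P)+2\Lambda\delta .
$$

Choose the center and $\xi\in[-1,1]^{rJ}$ for which $w_\xi$ is the truncation of $w_{\theta^\circ}$. Lemmas 1 and 2 give

$$
\|w_\xi-w_{\theta^\circ}\|+\|z_\xi-\varphi_{\theta^\circ}\|\le C\mu. \tag{12}
$$

Write $Y=Y_\xi$, and set

$$
\lambda=\mu(YY^\top+\mu^2I)^{-1}Y\eta^\circ,\qquad\eta=\eta(\xi,\lambda).
$$

The singular value decomposition of $Y$ and the inequality $s\mu/(s^2+\mu^2)\le1/2$ yield

$$
\|\lambda\|_2\le\tfrac12,\qquad\|\eta\|_2\le1,\qquad\|Y(\eta-\eta^\circ)\|_2\le\mu/2. \tag{13}
$$

Consider $v(t)=\Psi(\varphi_{\theta^\circ}(t))E(\eta-\eta^\circ)$. By (12) and (13), $\|v(\tau_l)\|\le C\mu$ at every node. Since $v$ is the difference of two functions covered by Lemma 1, it is within $C\mu$ of a polynomial $p$ of degree less than $J$. Discrete orthogonality bounds each Chebyshev coefficient of $p$ by $2\max_l\|p(\tau_l)\|$. Hence $\|v\|\le CJ\mu$ on all of $[0,1]$.

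Together with (12), this bounds the first line of (9) by $CJ\mu\le\sigma$. The nearest levels $\nu$ and $\gamma$ make the other two lines at most $\sigma$ in absolute value. This trial is accepted, so

$$
\gamma^*\le H(x,\mathcal P)+C\delta .
$$

*Every accepted level is nearly attained.* If a trial is accepted, some real point $(\xi,\lambda)\in\Pi$ satisfies $\|F\|\le2\sqrt V\sigma\le C\delta$. In particular, $\|\eta\|_2^2\le1+C\delta$. Put

$$
\theta=\hat\theta+E\eta/\max\{1,\|\eta\|_2\}\in\mathcal P .
$$

By (9) and (10), the defect $\Psi(z_\xi)\theta-w_\xi$ is at most $C\delta$ on $\mathcal T$. It is $C$-Lipschitz in time, so a bound of the same form holds on $[0,1]$. Lemma 2 gives $\|z_\xi-\varphi_\theta\|\le C\delta$, and therefore

$$
H(x,\mathcal P)\le\tilde h(\varphi_\theta(\tau))\le\gamma+C\delta .
$$

We conclude that $|\gamma^*-H(x,\mathcal P)|\le C\delta\le2^{-k-1}$, which implies (4). ∎

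The ellipsoidal shape was essential in (13). Without it, we can still enumerate the signals.

**Proposition 1.** *Under Assumption 2, Problem 1 for boxes, or for polytopes given by linear inequalities, can be solved in time $C(r,\Lambda)\operatorname{poly}(S)\exp(O(r\Lambda\log^2(1/\varepsilon)))$.*

*Proof.* For each retained center, enumerate the $2^{O(r\Lambda k^2)}$ points $\xi\in(\mu\mathbb Z\cap[-1,1])^{rJ}$. Test by linear programming whether some $\theta\in\mathcal P$ has defect at most $\sigma$ on $\mathcal T$. Compute the coefficients accurately enough that the defect changes by at most $\sigma/2$, uniformly on $\mathcal P$.

By (12), a grid point next to the truncation of $w_{\theta^\circ}$ has defect at most $C\mu$ and passes. Conversely, the last step of the preceding proof shows that every passing point has $\|z_\xi-\varphi_\theta\|\le C\delta$ for some $\theta\in\mathcal P$. The least value of $\tilde h(z_\xi(\tau))$ over passing points and constraints is thus within $C\delta$ of $H(x,\mathcal P)$. Evaluate it to accuracy $\delta$ and subtract $2^{-k-1}$. ∎

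We now filter a locally Lipschitz primary controller $k_{\rm p}:\mathbb R^n\to\mathcal U$. Let $\bar g>0$ bound the norm of the actuation matrix of (1) at real points of $\mathcal D_{1/2}$, for all parameters in $\Theta$. Put $L=4e^{2\Lambda}\bar g$, and fix a sampling period $T_{\rm s}\in(0,1]$.

At time $t_j=jT_{\rm s}$, solve Problem 1 for $x(t_j)$ and the current certificate $\mathcal P_j$, obtaining $\underline H_j$. On $[t_j,t_{j+1})$, apply

$$
k^\star(x)=\operatorname*{arg\,min}_{u\in\mathcal U}\|u-k_{\rm p}(x)\|_2^2
\quad\text{s.t.}\quad LT_{\rm s}\|u-k_{\rm b}(x)\|\le\max\{\underline H_j,0\}. \tag{14}
$$

As in [1], computation delay is neglected. The certificates need not be nested, continuous, or convergent.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $\mathcal C_{\rm S}\subseteq\mathcal X_0$, and $x(0)\in\mathcal C_{\rm I}(\theta^\star)$. Then (14) is always feasible, and $x(t)\in\mathcal C_{\rm S}$ for all $t\ge0$. Moreover, $k^\star=k_{\rm p}$ on $[t_j,t_{j+1})$ whenever*

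$$
H(x(t_j),\mathcal P_j)\ge\varepsilon+LT_{\rm s}\operatorname{diam}\mathcal U. \tag{15}
$$

*Proof.* The input $k_{\rm b}(x)$ is feasible. The solution of this strictly convex QP is continuous and piecewise affine in $(k_{\rm p},k_{\rm b})$ [19], so it is locally Lipschitz in $x$ on each sampling interval. Under (15), $k_{\rm p}(x)$ is feasible and hence optimal.

Assume inductively that $x(t_j)\in\mathcal C_{\rm I}(\theta^\star)$. If $\underline H_j\le0$, the backup controller is applied and this set is invariant.

Otherwise, let $\tilde x$ start at $x(t_j)$, follow (14) for time $T_{\rm s}$, and follow $k_{\rm b}$ afterward. Grönwall's inequality and continuation give

$$
\|\tilde x(\tau)-\varphi_{\theta^\star}(\tau,x(t_j))\|\le\underline H_j/4\le1/4,\qquad\tau\in[0,1].
$$

Since $H(x(t_j),\theta^\star)\ge\underline H_j$, we obtain $h(\tilde x)>0$ on $[0,1]$ and $h_{\rm b}(\tilde x(1))>0$. Assumption 1 keeps $\tilde x$ in $\mathcal C_{\rm B}$ thereafter. Thus the current interval is safe, and $x(t_{j+1})=\tilde x(T_{\rm s})\in\mathcal C_{\rm I}(\theta^\star)$. ∎

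**Remark 1.** With the certificate of Example 1, no method can certify membership in $\mathcal C_{\rm I}(\theta^\star)$ where the robust margin is negative. By (15), the filter is inactive at sampled states where that margin exceeds $\varepsilon+O(T_{\rm s})$. The remaining gap is set by the designer and does not require the estimate to converge. Inside the gap, (14) may restrict the input more than a gradient-based constraint would.

**Remark 2.** Theorem 1 accesses the parameters only through $\Psi\hat\theta$ and $\mathcal K$. Its proof is unchanged when $\eta$ ranges over a Hilbert space. It therefore covers balls in a reproducing kernel Hilbert space, provided Assumption 2 holds and these two functions can be evaluated in polynomial time.

## V. Worst-Case Examples

We now show that the bounds above have the right order. By the sparsification lemma [20], ETH implies that, for some $c_0>0$, no deterministic algorithm decides 3-SAT formulas with $v$ clauses in time $O(2^{c_0v})$.

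The examples embed a static objective in a backup flow. Let

$$
\mathcal J(\theta)=\sum_{i=1}^r\sum_{j=1}^Kp_{ij}(l_{ij}(\theta)). \tag{16}
$$

Here the $l_{ij}$ are rational linear forms bounded by $1$ on $\mathcal P$. Each $p_{ij}$ is a rational polynomial of degree at most four whose coefficients have absolute sum at most $1$.

**Lemma 4.** *Let $\Lambda\ge4$ be an integer and $\Delta\in(0,1]$ rational. Suppose $\min_{\mathcal P}\mathcal J$ is either $0$ or at least $\Delta$. In polynomial time, one can construct an instance of Problem 1 for which the sign of $\underline H$ distinguishes the two cases. It has $n=r+2$ states, $r$ channels, and normalized horizon $\Lambda$, satisfies Assumptions 1 and 2 with $\Theta=\mathcal P$, and has*

$$
\log(1/\varepsilon)=O\big(K/\Lambda+\log(2rK/\Delta)\big).
$$

*Proof.* Let $a_j=j/(K+1)$, and introduce the Fejér and Dirichlet kernels

$$
\mathsf F(s)=\Big(\frac{\sin\pi(K+1)s}{(K+1)\sin\pi s}\Big)^2,\qquad \mathsf D(s)=\sum_{|l|\le4K}e^{2\pi\mathrm ils}.
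$$

The kernel $\mathsf F$ is a trigonometric polynomial of degree $K$ with nonnegative coefficients summing to $1$. Its translates by $a_0,\dots,a_K$ sum to $1$. Hence

$$
U_i(s)=\sum_{j=1}^Kl_{ij}(\theta)\mathsf F(s-a_j)
$$

satisfies $|U_i|\le1$ on $\mathbb R$, $U_i(0)=0$, and $U_i(a_j)=l_{ij}(\theta)$.

Choose $\alpha$ to be a power of $1/2$ below, and within a factor of four of,

$$
\min\{\Delta/8,\ e^{-32\pi K/\Lambda}/(144rK^2)\}.
$$

Consider the following system, on which the input has no effect:

$$
\dot s=1,\qquad\dot y_i=\alpha U_i'(s),\qquad
\dot\chi=\alpha^5\sum_{i,j}\mathsf D(s-a_j)\,p_{ij}\Big(\frac{\sin y_i}{\alpha}\Big). \tag{17}
$$

The parameter enters linearly, through the $r$ equations for $y$. Take $T=2$, $x=(0,0,-\alpha^5\Delta/2)$, $\mathcal X_0=\{x\}$, and

$$
8h=\chi+(s-1)^2,\qquad8h_{\rm b}=\chi+2s-3 .
$$

If all imaginary parts are at most $R=4/\Lambda\le1$, then $|\sin y_i|\le2$ and $|\mathsf D|\le9Ke^{32\pi K/\Lambda}$. The choice of $\alpha$ gives $|\dot\chi|\le1$ and $|\dot y_i|\le1$ there. At real states, it follows that $8\dot h_{\rm b}\ge1$. Since $8(h-h_{\rm b})=(s-2)^2$, we have $\mathcal C_{\rm B}\subseteq\mathcal C_{\rm S}$, and Assumption 1 holds.

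Along the trajectory from $x$, we have $y_i=\alpha U_i$ and $|\dot\chi|\le9rK^2\alpha^5\le\alpha^4$. Assumption 2 therefore holds with $\mathcal D=[0,2]\times[-1,1]^{r+1}$ and $M=2$, so $MT/R=\Lambda$.

The Dirichlet kernel reproduces trigonometric polynomials of degree at most $4K$, which gives

$$
\int_0^1\mathsf D(s-a_j)\,p_{ij}(U_i(s))\,ds=p_{ij}(l_{ij}(\theta)).
$$

Replacing $U_i$ by $\sin(\alpha U_i)/\alpha$ changes each value of $p_{ij}$ by at most $\alpha^2$. Thus

$$
|\chi(1)-\alpha^5(\mathcal J(\theta)-\Delta/2)|\le9rK^2\alpha^7\le\alpha^6/16 .
$$

The minimum of $\chi(\tau)+(\tau-1)^2$ lies in $[\chi(1)-\alpha^8/4,\chi(1)]$, and $h_{\rm b}=h$ at $\tau=2$. Hence

$$
|8H(x,\theta)-\alpha^5(\mathcal J(\theta)-\Delta/2)|\le\alpha^6 .
$$

So $8H(x,\mathcal P)\le-3\alpha^6$ in the first case and $8H(x,\mathcal P)\ge3\alpha^6$ in the second. Take $\varepsilon=\alpha^6/8$. ∎

**Theorem 3.** *Assume ETH. There is an absolute constant $c>0$ such that the following holds for all fixed integers $r\ge1$ and $\Lambda\ge4$, even with $n=r+2$ and under Assumptions 1 and 2.*

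*(a) No deterministic algorithm solves Problem 1 for Euclidean balls in time $\operatorname{poly}(S)\,\varepsilon^{-cr\Lambda}$.*

*(b) No deterministic algorithm solves Problem 1 for boxes in time $\operatorname{poly}(S)\exp(cr\Lambda\log^2(1/\varepsilon))$.*

*Proof.* Take a formula with $v$ clauses. For each clause, introduce two binary slack variables and require its literals and slacks to sum to $3$. The formula is satisfiable exactly when these $v$ equations, in at most $5v$ unknowns, have a binary solution. At a binary point, every residual is an integer in $[-3,2]$.

(a) Let $\theta$ collect the unknowns, and let $\mathcal P$ be the ball of radius $5v$ about the origin. Define $\mathcal J$ as $\sum_i\theta_i^2(1-\theta_i)^2$ plus the sum of the squared residuals. A binary solution gives $\mathcal J=0$.

If $\mathcal J<10^{-3}$, every coordinate is within $0.07$ of $\{0,1\}$. Rounding leaves every residual below $0.04+5(0.07)<1$ in absolute value, so it gives a binary solution.

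After scaling, $\mathcal J$ has the form (16) with $K=\lceil6v/r\rceil$ and $\Delta=1/\operatorname{poly}(v)$. Lemma 4 gives $\log(1/\varepsilon)=O(v/(r\Lambda)+\log v)$ for large $v$. The supposed algorithm would decide the formula in time $2^{O(cv)}\operatorname{poly}(v)$, which contradicts ETH for small $c$.

(b) Put $\kappa=\lceil\sqrt{5v/(r\Lambda)}\rceil$ and $\bar n=r\Lambda\kappa$. Split the equations into $\bar n$ groups of size at most $\kappa$. Replace each group by its linear combination with weights $1,8,8^2,\dots$. This preserves the binary solutions, since no nonzero residual is divisible by $8$. We obtain $\bar n$ equations with $O(\kappa)$-bit coefficients and right-hand side $\omega^*$.

Split the unknowns into $\bar n$ groups of size $\kappa$, padding if necessary. Let $\omega_{i,0},\dots,\omega_{i,2^\kappa-1}\in\mathbb Z^{\bar n}$ list the contributions of the assignments of group $i$. We must select one contribution from each group, with total $\omega^*$.

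Introduce parameters $\theta_{ij}\in[0,1]$ for $1\le j<2^\kappa$, and define

$$
\begin{aligned}
\mathcal J={}&\sum_i\Big[\sum_j(2j-1)\theta_{ij}-\Big(\sum_j\theta_{ij}\Big)^2\Big]\\
&+\Big\|\sum_i\Big(\omega_{i,0}+\sum_j\theta_{ij}(\omega_{i,j}-\omega_{i,j-1})\Big)-\omega^*\Big\|_2^2 .
\end{aligned}
$$

The $i$th bracket equals

$$
\sum_j\theta_{ij}(1-\theta_{ij})+2\sum_{j<j'}(1-\theta_{ij})\theta_{ij'} .
$$

It is nonnegative, and it vanishes exactly on patterns $(1,\dots,1,0,\dots,0)$. Such a pattern selects one contribution by telescoping. A satisfiable formula therefore gives $\min\mathcal J=0$.

Conversely, suppose $\mathcal J<\Delta'<1/4$. Each parameter is within $2\Delta'$ of $\{0,1\}$, and rounding gives a pattern of this form in every group. The rounded residuals are integers of absolute value at most $\sqrt{\Delta'}+2^{O(\kappa)}\Delta'$. They vanish for a suitable $\Delta'=2^{-O(\kappa)}$, so the formula is satisfiable.

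After scaling, $\mathcal J$ has the form (16) with $3\bar n$ terms, so $K=3\Lambda\kappa$, and with $\Delta=2^{-O(\kappa)}$. For large $v$, Lemma 4 gives $\log(1/\varepsilon)=O(\kappa)$ and $S=2^{O(\kappa)}$, with absolute constants. The supposed algorithm would decide the formula in time $2^{O(cv)+o(v)}$, again contradicting ETH. ∎

**Remark 3.** Finite smoothness cannot replace the complex bounds of Assumption 2. Fix an order $d$, and use the instance of part (a) with $r=1$ and $\alpha$ just below $\min\{\Delta/8,(8\pi K)^{-d}/(144K^2)\}$. All real derivatives of the field (17) up to order $d$ are then bounded by $1$, while $1/\varepsilon$ is polynomial in $v$. Under such bounds alone, an algorithm polynomial in $S$ and $1/\varepsilon$ would imply $\mathrm P=\mathrm{NP}$, even with three states and one channel.

## VI. Conclusion

For analytic backup dynamics with a fixed number of channels and a fixed normalized horizon, we computed the robust backup margin over an ellipsoid in time polynomial in the model size and $1/\varepsilon$. The margin gives an always feasible safety filter whose certified states match those the data can justify, up to a chosen tolerance. Under ETH, the order of the exponent is optimal, and element-wise certificates admit no fully polynomial scheme.

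The constants in our algorithm are far too large for onboard use. Practical methods that exploit the same structure remain to be found, as do extensions to time-varying disturbances and unmeasured states.

## Appendix

We prove Lemma 3 by approximating $F$, reducing the test to one polynomial minimization, and solving that problem exactly.

*Approximation.* Write $F_s=\sum_\alpha F_{s,\alpha}\zeta^\alpha$ and $|\alpha|_b=\sum_ib_i\alpha_i$. The coefficients are real, and Cauchy's estimate gives $|F_{s,\alpha}|\le Ae^{-3|\alpha|_b}$. With $I=\{\alpha:|\alpha|_b\le\ell\}$,

$$
\sum_{\alpha\notin I}|F_{s,\alpha}|e^{|\alpha|_b}\le Ae^{-\ell}\sum_\alpha e^{-|\alpha|_b}=AZe^{-\ell}\le\sigma. \tag{18}
$$

Sample $F$ at the points whose $i$th coordinate is a $d_i$th root of unity. For $\alpha\in I$, we have $\alpha_i<d_i$. The discrete Fourier transform returns the sum of the $F_{s,\alpha'}$ over all $\alpha'$ with $\alpha'_i\equiv\alpha_i\pmod{d_i}$. Every such $\alpha'\ne\alpha$ lies outside $I$ and contributes to only one $\alpha$.

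Approximate these sums by real dyadic numbers to accuracy $\sigma e^{-\ell}/W$. Let $\tilde F_s$ be the resulting polynomial supported on $I$. On $\Omega=\prod_i[-e^{b_i},e^{b_i}]$, truncation and aliasing each contribute at most $\sigma$ by (18). Rounding contributes at most $\sigma$, because $|I|\le W$. Thus $\|F-\tilde F\|\le3\sigma$ on $\Omega$.

*Reduction.* Define

$$
P=\sigma^{-2}\sum_s\tilde F_s^2,\qquad Q=P+\sum_i\zeta_i^{2d_i},
$$

and accept exactly when $\min_{\mathbb R^D}Q\le V$. A point as in property 1 has $Q\le16q+D=V$.

Conversely, $Q(\zeta)\le V\le e^\ell$ implies $|\zeta_i|\le e^{\ell/(2d_i)}\le e^{b_i}$. Hence $\zeta\in\Omega$ and $\|F(\zeta)\|\le(\sqrt V+3)\sigma\le2\sqrt V\sigma$. This proves property 2.

*Exact decision.* The polynomial $Q$ is coercive, so its minimum is attained at a real solution of

$$
\zeta_i^{2d_i-1}=-\frac1{2d_i}\,\partial_iP,\qquad i=1,\dots,D. \tag{19}
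$$

Give $\zeta^\alpha$ the weight $\sum_i\alpha_i/(2d_i)$. Every monomial of $P$ has $|\alpha|_b\le2\ell$, and hence weight at most $1/2$. Replacing the left side of (19) by the right side therefore lowers weight by at least $1/2$.

The left sides are thus the leading monomials in any monomial order refining weight. They are pairwise coprime, so (19) is a Gröbner basis. The quotient algebra $\mathcal A$ has the basis

$$
\mathcal M=\{\zeta^\alpha:\alpha_i\le2d_i-2\},\qquad|\mathcal M|\le W.
$$

We compute the matrices of multiplication by the $\zeta_i$ as in [21]. Process the *border* monomials, those in $\bigcup_i\zeta_i\mathcal M\setminus\mathcal M$, in order of increasing weight. For a pure power, (19) gives the normal form directly, since the exponents on its right side are at most $d_j\le2d_j-2$. Any other border monomial is $\zeta_j$ times a border monomial of smaller weight. Multiplying the latter's normal form by $\zeta_j$ produces only basis monomials and border monomials already processed. The total number of arithmetic operations is polynomial in $W$.

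The bit lengths are polynomial as well. A border monomial has weight less than $D\le\log_2W$. Rewriting all reducible terms simultaneously therefore reaches its unique normal form in at most $2D$ rounds. Each round adds only polynomially many bits to a common denominator and to the absolute sum of the coefficients.

We now use the multivariate Hermite theorem [14, Sec. 4.6]. For a zero-dimensional real polynomial system with quotient algebra $\mathcal A$, and a real polynomial $p$, the quadratic form

$$
y\mapsto\operatorname{Tr}(\text{multiplication by }py^2\text{ on }\mathcal A)
$$

has signature $\sum_\zeta\operatorname{sign}p(\zeta)$, where the sum runs over the distinct real solutions.

It follows that $\min Q>V$ exactly when the signatures for $p=1$ and $p=Q-V$ agree. Both forms have order at most $W$ and are obtained from polynomially many products of the multiplication matrices. Exact rational linear algebra computes their signatures in polynomial time. This proves property 3. ∎
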